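\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Set}[1]{\mathcal{#1}}
\newcommand{\dev}[1]{[\![#1]\!]}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Distributed Network Control with Strict Deadlines and Average Link Capacities: Exact Optimality with a Bounded Gap in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-time services require packets to arrive before their deadlines, and operators wish to carry them at least cost. Cai, Llorca, Tulino and Molisch gave a distributed policy for this problem whose cost per slot is within $O(1/V)$ of the optimum, for a control parameter $V$ and arrival rates in the interior of the capacity region. We work in their model: arrivals are bounded and i.i.d.\ with unknown rates, and capacity and reliability are constraints on expected time averages. We construct a fully distributed policy that is exactly optimal at every point of the capacity region, including boundary and degenerate points. Over the first $T$ slots, its expected total cost, timely deliveries and link loads miss their targets by at most a constant, which depends on the network and the operating point but not on $T$. Uniformly over the region, the gap is $O(\sqrt{T\log T})$ if one threshold constant is large enough for the network, and larger by a factor $\log\log T$ without any tuning. A three-node example shows that no policy with a bounded gap at every point has a uniform bound of smaller order than $\sqrt{T\log T}$.
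\end{abstract}

\section{Introduction}

Machine control, augmented reality and similar services send streams of packets through distributed cloud networks, and a packet that misses its deadline is worthless to them. Their traffic statistics are seldom known in advance, so the network must learn how to route while it is carrying the traffic.

Two metrics matter in this setting. Users need the \emph{timely throughput}, i.e., the rate of on-time deliveries, to reach a given fraction of the arrival rate. Operators need the resource cost to be low. Both care about how quickly these targets are approached. We therefore study the \emph{gap}: the largest amount by which the expected total cost, deliveries or link loads of the first $T$ slots miss their targets.

For traffic without deadlines, the standard tools are back-pressure \cite{TE} and Lyapunov drift-plus-penalty (LDP) control \cite{Neely}. LDP reaches accuracy $\varepsilon$ in $O(1/\varepsilon^2)$ slots \cite{NeelyConv}. For polyhedral problems this improves to $O(1/\varepsilon)$ if Slater's condition holds, the Lagrange multiplier is unique, the algorithm is tuned to $\varepsilon$, and the transient is left out of the average \cite{SN}. An $O(1/T)$ utility gap is known when the source rates are control variables \cite{YN}.

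For traffic with deadlines, Singh and Kumar \cite{SK} obtain decentralized throughput-optimal policies under average constraints, and \cite{VCP} computes optimal policies in a Markovian environment from a linear program built on the model statistics. Per-slot capacities are treated by approximation algorithms in \cite{TG}, and cost minimization by reinforcement learning in \cite{Aygun}. Our starting point is the work of Cai, Llorca, Tulino and Molisch \cite{Cai,CaiLong}, who run LDP on a virtual network and match the actual flows to the virtual ones. At interior points of the capacity region, their policy is admissible and costs at most $O(1/V)$ per slot more than the optimum \cite[Props.~4 and~5]{Cai}. The virtual flows have convergence time $O(V)$, and the actual flows match them asymptotically. For fixed $V$, this guarantee allows a gap linear in $T$.

Bounded losses are known in centralized resource allocation. They hold at all times under a nondegeneracy condition \cite{Gupta,WXY}. Without that condition, they hold for a known horizon relative to the hindsight optimum \cite{BW}, even for a first-order policy that does not know the rates \cite{LZ}. At degenerate points, however, the hindsight optimum can be $\Theta(\sqrt T)$ worse than the long-run benchmark of \cite{Cai}. Closest to our method are Jiang and Ye \cite{JY}, who identify an optimal basis and then solve linear equations on it. Their centralized algorithm obtains logarithmic regret and violation for constrained Markov decision processes with unknown transitions, under Slater's condition and without nondegeneracy.

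In this paper we keep the model of \cite{Cai}, with bounded i.i.d.\ arrivals and constraints on expected time averages. The contributions are the following.
\begin{enumerate}
\item We give a fully distributed policy whose gap, measured on actual packets, is bounded in $T$ at every point of the capacity region. It attains the optimal cost exactly and has convergence time $O(1/\varepsilon)$ for all $\varepsilon$ at once. It needs no knowledge of the rates or the horizon, no Slater condition and no nondegeneracy.
\item We bound the gap by $O(\min\{\sqrt{T\log T},\Delta^{-1}\log(2/\Delta)\})$, where $\Delta$ is the smallest \emph{positive} entry of a canonical optimal solution, capped at $1$. This bound uses one network-dependent threshold constant; a version without tuning loses only $\log\log$ factors. For almost all rates, the bound also covers the expected positive parts of the realized violations.
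\item We show on a three-node network that neither term can be improved in order by any policy whose gap is bounded at every point, even a centralized one.
\end{enumerate}
The hidden constants depend on the network and can be large. We make no claim about their growth with its size.

\section{System Model}

We use the packet routing model of \cite{Cai}. The network is a directed graph $(\Set V,\Set E)$ with a destination $d$, whose outgoing links play no role and are deleted. Link $(i,j)$ has average capacity $C_{ij}\ge0$ and cost $e_{ij}\ge0$ per packet. Slots are numbered $t=0,1,\dots$, and for any process $z$ we write
\[
z[s,t)=z(s)+\dots+z(t-1).
\]
The symbol $|\cdot|$ denotes the Euclidean norm.

\subsection{Request Model}

A \emph{state} is a pair $v=(i,l)$ of a node $i\ne d$ and a remaining lifetime $l\in\{1,\dots,L\}$. In slot $t$, a number $a_v(t)\in\{0,\dots,A_{\max}\}$ of new packets arrive in state $v$. The vectors $a(t)$ are i.i.d.\ with unknown mean $\lambda$; entries of one vector may be dependent. Let $A(t)=\sum_v a_v(t)$.

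Each node knows the slot number and its own links, and observes its own packets. Adjacent nodes can exchange control messages twice per slot, once for queue values and once for flow values. As in \cite{Cai}, the destination learns $A(t)$ after a fixed delay $D$.

Throughout, $K$ denotes a constant that may change from line to line. It depends only on the graph, $C$, $e$, $L$, $A_{\max}$, $D$ and the threshold function $g$ of Section~\ref{sec:support}. In particular, it does not depend on time, the arrival law or the reliability level. In Sections~II--IV, $O(z)$ stands for a quantity of norm at most $Kz$.

\subsection{Queuing System}

State $(i,l)$ has one outgoing \emph{arc} for each link $(i,j)$, and one holding arc, for which we put $j=i$. A packet that takes the arc is delivered if $j=d$. Otherwise it moves to $(j,l-1)$ if $l\ge2$, and expires if $l=1$. Let $\Set O_v$ and $\Set I_v$ be the sets of arcs leaving and entering $v$. If $x_k(t)\ge0$ packets take arc $k$ in slot $t$, then $Q(0)=0$ and
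\begin{subequations}\label{eq:queue}
\begin{align}
\sum\nolimits_{k\in\Set O_v}x_k(t)&=Q_v(t),\label{eq:out}\\
Q_v(t+1)&=a_v(t)+\sum\nolimits_{k\in\Set I_v}x_k(t).
\end{align}
\end{subequations}
These are the lifetime queues of \cite{Cai}, whose availability constraint says that the holding flows are nonnegative. A packet stays for at most $L$ slots, so $|x(t)|\le K$. Hence, for all $s\le t$,
\begin{equation}\label{eq:window}
Q_v[s,t)=a_v[s,t)+\sum\nolimits_{k\in\Set I_v}x_k[s,t)+O(1).
\end{equation}

\subsection{Admissible Policy Space}

Let $x_{ij}(t)$ be the total flow on link $(i,j)$, let $x_{\to d}(t)$ be the number of packets delivered, and let $h(t)=\sum_{ij}e_{ij}x_{ij}(t)$ be the cost. Given a reliability level $\gamma\in[0,1]$, a policy is \emph{admissible} if
\begin{subequations}\label{eq:admissible}
\begin{align}
\limsup_{T\to\infty}\ \E x_{ij}[0,T)/T&\le C_{ij},\quad (i,j)\in\Set E,\\
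\liminf_{T\to\infty}\ \E x_{\to d}[0,T)/T&\ge\gamma\|\lambda\|_1 .
\end{align}
\end{subequations}
The \emph{capacity region} $\Lambda$ consists of the pairs $(\lambda,\gamma)$ for which an admissible policy exists.

\subsection{Problem Formulation}

The problem is to minimize $\limsup_T\E h[0,T)/T$ over admissible policies. Let $h^\star$ be its optimal value, taken over policies that may be centralized and may know the arrival law.

\begin{definition}
The \emph{gap} $\Gap(T)$ of a policy is the largest of the numbers
\begin{gather*}
0,\qquad \E h[0,T)-Th^\star,\qquad \gamma\|\lambda\|_1T-\E x_{\to d}[0,T),\\
\E x_{ij}[0,T)-C_{ij}T,\quad (i,j)\in\Set E.
\end{gather*}
Its \emph{$\varepsilon$-convergence time} $t_\varepsilon$ is the least $t$ such that $\Gap(T)\le\varepsilon T$ for all $T\ge t$.
\end{definition}

The convergence time in \cite{Cai} concerns the reliability of the virtual flows. The one defined here concerns actual packets, and it also covers cost and capacity.

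\section{The Equivalent Problem}

This section writes the static problem in equality form and selects an optimal solution that is stable under estimation errors.

\subsection{The Static Program}

Let $y\ge0$ collect a rate $x_k$ for each arc, a slack $s_{ij}$ for each link, and a slack $s_d$. Consider the constraints
\begin{subequations}\label{eq:lp}
\begin{align}
\sum\nolimits_{k\in\Set O_v}x_k-\sum\nolimits_{k\in\Set I_v}x_k&=\lambda_v,\label{eq:lp1}\\
x_{ij}+s_{ij}&=C_{ij},\label{eq:lp2}\\
x_{\to d}-s_d&=\gamma\sum\nolimits_v\lambda_v.\label{eq:lp3}
\end{align}
\end{subequations}
We abbreviate them as $My=b(\lambda)$. The entries of $M$ are $0$ or $\pm1$, and $b(\cdot)$ is affine. The cost is $\langle e,y\rangle$, where holding arcs and slacks have cost zero.

Let $\Set F=\{My:y\ge0\}$. For $f\in\Set F$, let $h^\circ(f)$ be the minimum of $\langle e,y\rangle$ subject to $My=f$ and $y\ge0$, and let $\Opt(f)$ be the set of minimizers. The next statement is the characterization in \cite[Prop.~2]{Cai}, with the holding flows made explicit.

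\begin{proposition}\label{prop:lp}
We have $(\lambda,\gamma)\in\Lambda$ if and only if $b(\lambda)\in\Set F$. In that case $h^\star=h^\circ(b(\lambda))$.
\end{proposition}

\begin{IEEEproof}
Under an admissible policy, $\E x[0,T)/T$ is bounded. By \eqref{eq:queue}--\eqref{eq:admissible}, each of its limit points extends to a nonnegative solution of \eqref{eq:lp}. This proves necessity and $h^\star\ge h^\circ(b(\lambda))$. The converse follows from Proposition~\ref{prop:main}(b), whose proof uses only $b(\lambda)\in\Set F$.
\end{IEEEproof}

Let $m_r$ be the number of nonzero entries in row $r$ of $M$. Define the weights $w_k=\sum_r|M_{rk}|m_r\ge1$, the matrix $W=\operatorname{diag}(w_k)$, and the norm $\|y\|_W=|W^{1/2}y|$. The Cauchy--Schwarz inequality, applied to each row, gives $M^{\top}M\preceq W$.

For a set $S$ of variables, let $M_S$ and $y_S$ be obtained by setting the columns or entries outside $S$ to zero. Put
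\[
H_S=M_SW^{-1/2},\qquad G_S=W^{-1/2}H_S^{\dagger},
\]
where $\dagger$ denotes the pseudoinverse. Let $\Pi_S$ be the orthogonal projection onto $\range M_S$. Then $H_S$ has operator norm at most $1$, and $G_S=G_S\Pi_S$. There are finitely many sets $S$, so $G_S$ has operator norm at most $K$. The identity $H_S^\dagger H_SH_S^{\top}=H_S^{\top}$ gives
\begin{equation}\label{eq:inverse}
G_SMy=y\quad\text{for } y\in\range(W^{-1}M_S^{\top}).
\end{equation}

\subsection{Stability of the Least-Norm Solution}

Let $y^\circ(f)$ be the point of $\Opt(f)$ with least $W$-norm. Part (c) below is a form of exact regularization of linear programs \cite{MM}; we prove the uniform version that we need.

\begin{lemma}\label{lem:lp}
Let $f\in\Set F$.

(a) If $S\subseteq\supp y^\circ(f)$, then $G_SMy^\circ_S(f)=y^\circ_S(f)$.

(b) For all $f'\in\Set F$, $|y^\circ(f)-y^\circ(f')|\le K|f-f'|$.

(c) Let $|f|,|\hat f|\le K$, where $\hat f$ need not belong to $\Set F$. For $0<\kappa\le\mu$, let $\hat y$ minimize
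\[
J(y)=\mu\langle e,y\rangle+\tfrac\kappa2\|y\|_W^2+\tfrac12|My-\hat f|^2
\]
over $y\ge0$. If $\kappa/\mu$ is below a suitable positive constant, then $|\hat y-y^\circ(f)|\le K(|\hat f-f|+\mu)$.
\end{lemma}

\begin{IEEEproof}
(a) Write $y^\circ=y^\circ(f)$ and $S'=\supp y^\circ$. Suppose $z$ is supported on $S'$ and $Mz=0$. For small $\epsilon$, both points $y^\circ\pm\epsilon z$ are feasible, and hence both are optimal. Minimality of the norm gives $\langle Wy^\circ,z\rangle=0$. Therefore $y^\circ=W^{-1}M_{S'}^{\top}\phi$ for some $\phi$. It follows that $y^\circ_S=W^{-1}M_S^{\top}\phi$, and \eqref{eq:inverse} applies.

(b) Hoffman's theorem \cite{Hoffman} states that the distance from a point to a nonempty polyhedron is at most a constant times the norm of its constraint violations, where the constant depends only on the constraint matrix. Applied to the feasible sets, it shows that $h^\circ$ is Lipschitz on $\Set F$. Applied to $\Opt(f)$, it gives, for $y\ge0$,
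\begin{multline}\label{eq:hoffman}
\dist(y,\Opt(f))\\
\le K|My-f|+K\big(\langle e,y\rangle-h^\circ(f)\big)^+ .
\end{multline}
Let $f_m\to f$ in $\Set F$. By \eqref{eq:hoffman}, the distance from $y^\circ(f)$ to $\Opt(f_m)$ tends to zero, so $\limsup_m\|y^\circ(f_m)\|_W\le\|y^\circ(f)\|_W$. Every limit point of $y^\circ(f_m)$ lies in $\Opt(f)$ and thus equals $y^\circ(f)$. Hence $y^\circ$ is continuous.

By (a), $y^\circ(f)=G_Sf$ for $S=\supp y^\circ(f)$. On a segment in the convex set $\Set F$, the map $y^\circ$ is therefore a continuous selection from finitely many affine functions. Two distinct affine functions on a segment agree in at most one point. So $y^\circ$ is piecewise affine there, with slopes at most $K$.

(c) If $y\ge0$ and $My=0$, then \eqref{eq:lp1}, read from lifetime $L$ downward, makes all arc rates zero, and then the slacks are zero too. By compactness, $|y|\le K|My|$ for all $y\ge0$.

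Let $f'=M\hat y$. From $J(\hat y)\le J(0)$ we get $|f'|\le2|\hat f|\le K$. Let $y'$ be the point of $\Opt(f')$ nearest to $\hat y$, so that $|y'|\le K$. Put $\delta=\langle e,\hat y\rangle-h^\circ(f')\ge0$. The inequality $J(\hat y)\le J(y')$, convexity and \eqref{eq:hoffman} give
\begin{align*}
\mu\delta&\le\tfrac\kappa2\big(\|y'\|_W^2-\|\hat y\|_W^2\big)\\
&\le\kappa\|y'\|_W\|y'-\hat y\|_W\le K\kappa\delta .
\end{align*}
For small $\kappa/\mu$ this forces $\delta=0$. As $\hat y$ also minimizes $J$ over $\Opt(f')$, we have $\hat y=y^\circ(f')$. Now $J(\hat y)\le J(y^\circ(f))$ and (b) give
\[
\tfrac12|f'-\hat f|^2-\tfrac12|f-\hat f|^2\le K\mu|f'-f|.
\]
The left side is at least $\frac12|f'-f|^2-|f'-f||f-\hat f|$. Thus $|f'-f|\le2|f-\hat f|+2K\mu$, and (b) completes the proof.
\end{IEEEproof}

From now on, fix $(\lambda,\gamma)$ with $b=b(\lambda)\in\Set F$. Write $y^\circ=y^\circ(b)$, let $x^\circ$ be its arc part, and let $S^\circ=\supp y^\circ$. The optimal rate through state $v$ is
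\[
q_v=\sum\nolimits_{k\in\Set O_v}x_k^\circ=\lambda_v+\sum\nolimits_{k\in\Set I_v}x_k^\circ.
\]

\begin{definition}\label{def:regular}
Let $\Delta$ be the minimum of $1$ and the positive entries of $y^\circ$. The point $(\lambda,\gamma)$ is \emph{regular} if $b(z)\in\range M_{S^\circ}$ for every real vector $z$ with $\supp z\subseteq\supp\lambda$.
\end{definition}

We have $\Delta>0$ at every point, regular or not. For fixed $\gamma$ and $\supp\lambda$, each condition $b(z)\in\range M_S$ defines an affine set of vectors $z$, and an irregular $\lambda$ lies in a proper one. The irregular rates are therefore covered by finitely many hyperplanes.

\section{Proposed Control Policy}

The policy has three parts. A slow computation estimates the set $S^\circ$. A virtual network produces flows on the estimated set by a \emph{linear} rule. Finally, the actual packets follow the virtual flows.

Linearity is what makes the gap bounded. At a kink of $y^\circ(\cdot)$, substituting estimated rates turns zero-mean noise into a bias, which adds up to order $\sqrt T$. A linear rule on the correct support leaves the noise with mean zero. Identifying the support first follows \cite{JY}, and the use of a threshold is the device behind Hodges' superefficient estimator \cite[Ch.~8]{vdV}; see also \cite{BW}.

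Node $i$ holds the arcs and rows of its own states, and the slacks and rows of its outgoing links. Node $d$ holds $s_d$ and row \eqref{eq:lp3}. If $M_{rk}\ne0$, then row $r$ and variable $k$ are held by the same node or by adjacent nodes. Hence the weights $w_k$ are local, and multiplying by $M$ or $M^{\top}$ takes one exchange between neighbors. In each slot, the policy below exchanges a fixed multiple of $L$ real numbers per link.

\subsection{Support Selection}\label{sec:support}

Time is divided into \emph{epochs}: first $[0,8)$, and then $[n,2n)$ for $n=8,16,32,\dots$. The letter $n$ always denotes one of these numbers. The first epoch uses the support $S=\emptyset$, and epoch $[n,2n)$ uses a set $S_n$ computed as follows.

Let $\hat b_n=b\big(\frac4n a[0,n/4)\big)$. (If $n<4D$, node $d$ uses $0$ for its entry.) Put $\mu=n^{-1/2}$ and $\kappa=n^{-3/4}$. Starting from $y=0$, the nodes perform one update
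\begin{equation}\label{eq:gradient}
y\leftarrow\Big[\big(1-\tfrac\kappa2\big)y-\tfrac12W^{-1}\big(\mu e+M^{\top}(My-\hat b_n)\big)\Big]^+
\end{equation}
in each slot of $[n/2,n)$. This is a gradient method with a quadratic penalty, a device also used in \cite{LZ}. With $y^{(n)}$ the last iterate, set
\[
S_n=\{k:y_k^{(n)}>\theta_n\},\qquad \theta_n=g(n)\sqrt{(\ln n)/n}.
\]
We allow two choices of $g$:
\begin{itemize}
\item \emph{tuned}: $g$ is a constant, at least the number $g_0\ge1$ in \eqref{eq:g0}, which depends only on the graph, $C$, $e$, $L$ and $A_{\max}$;
\item \emph{untuned}: $g(z)=\ln\ln(z+16)$.
\end{itemize}
We measure the error of $S_n$ by
\[
\zeta_n=|(I-\Pi_{S_n})b|+|G_{S_n}b-y^\circ|.
\]

\begin{lemma}\label{lem:support}
For all $n$, we have $\zeta_n\le K$ and $\E\zeta_n\le K\theta_n$. There is an epoch start $n_0\le K$ such that $\Prb(S_n\ne S^\circ)\le Kn^{-2}$ whenever $n\ge n_0$ and $2\theta_n<\Delta$.
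\end{lemma}

\begin{IEEEproof}
Update \eqref{eq:gradient} is a projected gradient step in the $W$-norm for $J$ with $\hat f=\hat b_n$, so $\hat y$ is a fixed point. Since $0\preceq M^{\top}M\preceq W$, the update contracts this norm by the factor $1-\kappa/2$. Therefore $|y^{(n)}-\hat y|\le K\exp(-n^{1/4}/4)$.

By Hoeffding's inequality, with probability at least $1-Kn^{-2}$, every entry of $\frac4na[0,n/4)$ is within $2A_{\max}\sqrt{(\ln n)/n}$ of its mean. Suppose that $n\ge4D$ and that $\kappa/\mu=n^{-1/4}$ is small enough for Lemma~\ref{lem:lp}(c). On the above event, that lemma gives
\begin{equation}\label{eq:g0}
|y^{(n)}-y^\circ|\le g_0\sqrt{(\ln n)/n}
\end{equation}
for a constant $g_0\ge1$ that does not depend on $g$ or $D$. Choose $n_0$ so that these conditions and $g(n)\ge g_0$ hold for $n\ge n_0$.

For such $n$, \eqref{eq:g0} implies that $S_n\subseteq S^\circ$ and that $y_k^\circ\le2\theta_n$ for $k\notin S_n$. In particular, $S_n=S^\circ$ if $2\theta_n<\Delta$. In any case $|b-My^\circ_{S_n}|\le K\theta_n$, so Lemma~\ref{lem:lp}(a) gives $\zeta_n\le K\theta_n$. The bound $\zeta_n\le K$ always holds, and it covers both the exceptional event and the epochs with $n<n_0$.
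\end{IEEEproof}

\subsection{The Virtual Network}

Each row of $M$ has a virtual queue, which may be negative. Let $\beta(t)=(a(t),C,\gamma A(t-D))$ be the observed right side of \eqref{eq:lp}, with $A(t)=0$ for $t<0$. Then
\begin{equation}\label{eq:beta}
\beta[s,t)=\sum\nolimits_{t'=s}^{t-1}b(a(t'))+O(1).
\end{equation}
With $S$ the current support and $U(0)=0$, the virtual flows and queues are
\begin{subequations}\label{eq:virtual}
\begin{align}
\nu(t)&=W^{-1}M_S^{\top}U(t),\\
U(t+1)&=U(t)+\beta(t)-M\nu(t).\label{eq:U}
\end{align}
\end{subequations}
Thus each variable in $S$ receives a flow, possibly negative, that is proportional to its back-pressure. The rule is Landweber's iteration \cite{Landweber} driven by the arrivals. It is related to the greedy minimization of squared backlogs on an optimal basis in \cite{Gupta}.

\begin{lemma}\label{lem:virtual}
If the support equals $S$ throughout $[s,t)$, then
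\begin{subequations}
\begin{align}
|\Pi_SU(t)|&\le|U(s)|+K,\label{eq:v1}\\
|U(t)|&\le|U(s)|+K+|(I-\Pi_S)\beta[s,t)|,\label{eq:v2}\\
\nu[s,t)&=G_S\big(\beta[s,t)+\Pi_SU(s)-\Pi_SU(t)\big).\label{eq:v3}
\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
Let $P=I-H_SH_S^{\top}$. This symmetric matrix is the identity on the orthogonal complement of $\range M_S$. On $\range M_S$ it has norm at most $\rho$, for some $\rho<1$ common to all $S$. By \eqref{eq:virtual},
\begin{multline*}
U(t)=P^{t-s}U(s)+(I-\Pi_S)\beta[s,t)\\
+\sum\nolimits_{t'=s}^{t-1}P^{t-1-t'}\Pi_S\beta(t').
\end{multline*}
The last sum has norm at most $K/(1-\rho)$, which proves \eqref{eq:v1} and \eqref{eq:v2}. For \eqref{eq:v3}, sum \eqref{eq:U} and apply \eqref{eq:inverse} to $\nu[s,t)$.
\end{IEEEproof}

\subsection{Flow Matching}

We match flows with credit counters, similar to the request queues of \cite{CaiLong}. Fix an order on each set $\Set O_v$. The \emph{default arc} of $v$ is its first outgoing arc in the current support, or its holding arc if there is none. Let $\Set N_v$ be the set of the other arcs in $\Set O_v$.

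Every arc $k$ has a credit $R_k$, initially zero. The credits of $v$ are reset to zero when its default arc changes, and only then. In slot $t$, the node visits the arcs $k\in\Set N_v$ in order. It sends $\lfloor R_k(t)+\nu_k(t)\rfloor^+$ packets on arc $k$, or all remaining packets of $v$ if there are fewer, and sets
\begin{equation}\label{eq:credit}
R_k(t+1)=R_k(t)+\nu_k(t)-x_k(t).
\end{equation}
The packets left over take the default arc. All flows are integral and satisfy \eqref{eq:queue}.

If the default arc of $v$ is fixed on $[s,t)$, then
\begin{equation}\label{eq:match}
x_k[s,t)=\nu_k[s,t)+R_k(s)-R_k(t),\quad k\in\Set N_v.
\end{equation}
Here and below, a credit is read after any reset at the left end of an interval, and before any reset at its right end. Write $\nu_{\Set N_v}=\sum_{k\in\Set N_v}\nu_k$.

\begin{lemma}\label{lem:credit}
Let the default arc of $v$ be fixed on $[s_0,t)$. Suppose that, for all $s\in[s_0,t]$ and $k\in\Set N_v$,
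\[
(\nu_{\Set N_v}-Q_v)[s,t)\le z,\qquad -\nu_k[s,t)\le z.
\]
Then $\sum_{k\in\Set N_v}|R_k(t)|\le K\big(1+z+\sum_{k\in\Set N_v}|R_k(s_0)|\big)$.
\end{lemma}

\begin{IEEEproof}
Let $\bar R=\sum_{k\in\Set N_v}R_k$. In each slot $s$, either all packets of $v$ take arcs of $\Set N_v$, or all these credits end below $1$. Also, sending packets never makes a credit negative. Therefore
\begin{align*}
\bar R(s+1)&\le\max\{|\Set N_v|,\ \bar R(s)+\nu_{\Set N_v}(s)-Q_v(s)\},\\
-R_k(s+1)&\le\max\{0,\ -R_k(s)-\nu_k(s)\}.
\end{align*}
Iterating gives $\bar R(t)\le|\Set N_v|+|\bar R(s_0)|+z$ and $-R_k(t)\le|R_k(s_0)|+z$. Now use $\sum_k|R_k|=\bar R+2\sum_k(-R_k)^+$.
\end{IEEEproof}

\subsection{Performance Analysis}

We can now state the main result. Define
\[
\psi(T)=g(T)\sqrt{T\ln T},\qquad \Phi=g(1/\Delta)^2\,\frac{\ln(2/\Delta)}{\Delta}.
\]

\begin{proposition}\label{prop:main}
Let the arrivals be bounded and i.i.d., and let $(\lambda,\gamma)$ be any point of the capacity region. Under the proposed policy, tuned or untuned, the following hold for all $T\ge2$.

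(a) $\E\max_{t\le T}|x[0,t)-tx^\circ|\le K\psi(T)$.

(b) $|\E x[0,T)-Tx^\circ|\le K\min\{\psi(T),\Phi\}$.

(c) If $(\lambda,\gamma)$ is regular, then each of
\begin{gather*}
\E\big(\gamma A[0,T)-x_{\to d}[0,T)\big)^+,\\
\E\big(x_{ij}[0,T)-C_{ij}T\big)^+,\quad(i,j)\in\Set E,
\end{gather*}
is at most $K\min\{\psi(T),\Phi\}$.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: a bound for arbitrary supports.}
For a process $z$, let $\dev{z}_T=\max_{0\le s\le t\le T}|z[s,t)|$. Call a nonnegative, nondecreasing random function $Y$ \emph{moderate} if $Y(T)\le KT$ surely and $\E Y(T)\le K\psi(T)$, for all $T\ge2$.

For an epoch that starts before $T$, let $T'$ be the minimum of $T$ and the end of that epoch. Let $Y^\Sigma(T)$ be the sum of $Y(T')$ over these epochs. The epoch ends grow geometrically, and $\psi(T)/\sqrt T$ is nondecreasing. Hence $Y^\Sigma$ is moderate whenever $Y$ is.

By Doob's maximal inequality and Lemma~\ref{lem:support},
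\[
Y(T)=1+\dev{a-\lambda}_T+\sum\nolimits_{n<T}n\zeta_n
\]
is moderate. By \eqref{eq:beta}, $\dev{\beta-b}_T\le KY(T)$.

Let $[s,t)\subseteq[0,T)$ lie in one epoch, with support $S$. Then $|(I-\Pi_S)\beta[s,t)|\le KY(T')$; in the first epoch this holds because $t\le8$. Summing \eqref{eq:v2} over epochs gives $\max_{t\le T}|U(t)|\le KY^\Sigma(T)$. By \eqref{eq:v3},
\begin{multline}\label{eq:nudev}
(\nu-y^\circ)[s,t)=(t-s)(G_Sb-y^\circ)\\
+G_S\big((\beta-b)[s,t)+\Pi_SU(s)-\Pi_SU(t)\big),
\end{multline}
which has norm at most $KY(T')+KY^\Sigma(T')$. Splitting a general interval at the epoch boundaries shows that $\dev{\nu-y^\circ}$ is moderate.

For the actual flows we use induction from lifetime $L$ downward. Let $v$ have lifetime $l$, and suppose that $\dev{x_k-x_k^\circ}$ is moderate for all $k\in\Set I_v$. This is vacuous for $l=L$. By \eqref{eq:window}, $\dev{Q_v-q_v}$ is moderate.

Whatever the default arc is, $\sum_{k\in\Set N_v}x_k^\circ\le q_v$ and $x^\circ\ge0$. So for $t\le T$, Lemma~\ref{lem:credit} applies with $s_0$ the last reset of $v$ (or $0$) and with
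\[
z=K\dev{\nu-y^\circ}_T+\dev{Q_v-q_v}_T .
\]
Hence the running maximum of the absolute credits of $v$ is moderate. On an interval inside one epoch, \eqref{eq:match} now bounds the sums of $x_k-x_k^\circ$, $k\in\Set N_v$, by a moderate function evaluated at $T'$. The same holds for the default arc $o$, because
\begin{equation}\label{eq:default}
x_o-x_o^\circ=(Q_v-q_v)-\sum\nolimits_{k\in\Set N_v}(x_k-x_k^\circ).
\end{equation}
Summing over epochs completes the induction. Consequently,
\begin{multline*}
Z(T)=Y(T)+\dev{x-x^\circ}_T\\
+\max_{t\le T}|U(t)|+\max_{t\le T}|R(t)|
\end{multline*}
is moderate. This proves (a). Since $x^\circ$ is feasible, it also proves the bounds $K\psi(T)$ in (b) and (c).

\emph{Step 2: the support settles.}
Let $t_0\ge n_0$ be the first epoch start such that $2\theta_n<\Delta$ for all $n\ge t_0$. If $t_0>n_0$, then $2\theta_{t_0/2}\ge\Delta$, so
\[
\sqrt{t_0}\le Kg(t_0)\sqrt{\ln t_0}/\Delta .
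\]
This gives $t_0\le K\Delta^{-3}$, and then
\[
\psi(t_0)\le Kg(t_0)^2(\ln t_0)/\Delta\le K\Phi.
\]
If $t_0=n_0$, then $\psi(t_0)\le K\Phi$ holds trivially.

Let $\tau\ge t_0$ be the first epoch start such that $S_n=S^\circ$ for all $n\ge\tau$. By Lemma~\ref{lem:support} and the Borel--Cantelli lemma, $\tau$ is finite almost surely. Moreover, $\Prb(\tau=2n)\le Kn^{-2}$ for $n\ge t_0$. Since $Z$ is moderate,
\begin{equation}\label{eq:Ztau}
\E Z(\tau)\le\E Z(t_0)+K\sum\nolimits_{n\ge t_0}n\cdot n^{-2}\le K\Phi,
\end{equation}
where the sum runs over powers of two. The time $\tau$ is not a stopping time, so we use it only in sample-path inequalities.

Fix $T$, and let $\eta>0$ be a deterministic number chosen in Step 3. Define
\[
\sigma=\max_v\max_{0\le s\le T}\big\{|(a_v-\lambda_v)[s,T)|-\eta(T-s)\big\}\ge0.
\]
Read backward from $T$, the sums here are partial sums $X_m$ of centered i.i.d.\ variables with range at most $A_{\max}$. By Hoeffding's lemma, $\exp(8\eta(\pm X_m-\eta m)/A_{\max}^2)$ is a supermartingale for each sign. The maximal inequality gives $\Prb(\sigma>z)\le K\exp(-8\eta z/A_{\max}^2)$, so $\E\sigma\le K/\eta$. Put
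\[
\xi=Z(\tau)+\sigma\ge1,\qquad u(s)=\xi+\eta(T-s).
\]

\emph{Step 3: the credits stay bounded.}
In this step assume $\tau\le T$. From $\tau$ on, the support is $S^\circ$ and the default arcs are fixed. Write $G=G_{S^\circ}$ and $\Pi=\Pi_{S^\circ}$. Lemma~\ref{lem:lp}(a) gives $Gb=y^\circ$.

We propagate burstiness bounds through the network, in the manner of \cite{Cruz}. Call a process $z$ \emph{tame}, with constant $K'$, if $|z[s,T)|\le K'u(s)$ for all $s\in[\tau,T]$. For $\tau\le s'\le s\le T$, such a process satisfies
\[
|z[s',s)|\le K'\big(u(s')+u(s)\big)=2K'u(s)+K'\eta(s-s').
\]
So if $z$ is scalar and $K'\eta\le\Delta$, then
\begin{equation}\label{eq:drift}
z[s',s)-\Delta(s-s')\le2K'u(s).
\end{equation}

The processes $a-\lambda$ and $\beta-b$ are tame by the definition of $\sigma$ and by \eqref{eq:beta}. By \eqref{eq:v1}, $|\Pi U(s)|\le K\xi$ for all $s\ge\tau$. Thus \eqref{eq:nudev}, which holds on any interval of constant support, gives
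\begin{equation}\label{eq:linear}
(\nu-y^\circ)[s,T)=G(\beta-b)[s,T)+O(\xi)
\end{equation}
for $s\in[\tau,T]$. In particular, $\nu-y^\circ$ is tame.

We claim that, for every arc $k$, the process $x_k-x_k^\circ$ is tame and
\begin{equation}\label{eq:Rbound}
|R_k(s)|\le Ku(s),\qquad \tau\le s\le T.
\end{equation}
We again use downward induction on the lifetime. Suppose the claim holds for the arcs entering $v$. Then $Q_v-q_v$ is tame by \eqref{eq:window}. We check the hypotheses of Lemma~\ref{lem:credit} on $[\tau,s)$. Let $\tau\le s'\le s$.
\begin{itemize}
\item Let $k\in\Set N_v$. If $k\notin S^\circ$, then $\nu_k=0$. Otherwise $y_k^\circ\ge\Delta$, and \eqref{eq:drift} for the process $y_k^\circ-\nu_k$ gives $-\nu_k[s',s)\le Ku(s)$.
\item If $\Set O_v\cap S^\circ=\emptyset$, then $\nu_{\Set N_v}-Q_v\le0$. Otherwise the default arc $o$ has $x_o^\circ\ge\Delta$, and
\[
\nu_{\Set N_v}-Q_v+x_o^\circ=\sum_{k\in\Set N_v}(\nu_k-x_k^\circ)-(Q_v-q_v)
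\]
is tame. Then \eqref{eq:drift} gives $(\nu_{\Set N_v}-Q_v)[s',s)\le Ku(s)$.
\end{itemize}
Since $|R(\tau)|\le\xi$ and a default arc has credit zero, Lemma~\ref{lem:credit} yields \eqref{eq:Rbound} on $\Set O_v$. Tameness follows from \eqref{eq:match} for the arcs of $\Set N_v$, and from \eqref{eq:default} for the default arc. This proves the claim.

The induction has $L$ stages, and the constants it produces depend on neither $\eta$ nor $\Delta$. Let $K''\ge1$ be the largest tameness constant that occurs, and fix $\eta=\Delta/K''$. Then every use of \eqref{eq:drift} is justified, and \eqref{eq:Ztau} gives
\begin{equation}\label{eq:xi}
\E\xi\le K\Phi+K/\Delta\le K\Phi.
\end{equation}

\emph{Step 4: proof of (b).}
The default arcs determined by $S^\circ$ form a deterministic set. For any other arc $k$, we claim that almost surely
\begin{equation}\label{eq:expansion}
(x_k-x_k^\circ)[0,T)=\big(G(\beta-b)[0,T)\big)_k+O(\xi).
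\end{equation}
The slots before $\min\{\tau,T\}$ contribute $O(Z(\tau))$ to both sums. If $\tau\le T$, the contributions of $[\tau,T)$ differ by $O(\xi)$, by \eqref{eq:match}, \eqref{eq:linear}, $|R(\tau)|\le\xi$, and \eqref{eq:Rbound} at $s=T$. This proves \eqref{eq:expansion}.

The matrix $G$ is deterministic, and $\E(\beta-b)[0,T)=O(1)$ by \eqref{eq:beta}. Taking expectations in \eqref{eq:expansion} and using \eqref{eq:xi}, we obtain $\E(x_k-x_k^\circ)[0,T)=O(\Phi)$. By \eqref{eq:out} and \eqref{eq:window},
\begin{multline*}
\sum\nolimits_{k\in\Set O_v}\E(x_k-x_k^\circ)[0,T)\\
=\sum\nolimits_{k\in\Set I_v}\E(x_k-x_k^\circ)[0,T)+O(1).
\end{multline*}
Each state has one default arc, so downward induction on the lifetime extends the bound to the default arcs.

\emph{Step 5: proof of (c).}
The slots before $\min\{\tau,T\}$ add at most $KZ(\tau)$ to each violation. It remains to treat $[\tau,T)$ when $\tau\le T$.

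By regularity, $(I-\Pi)b(a(t))=0$ almost surely. Then \eqref{eq:beta} and \eqref{eq:v2} give $|U(T)|\le K\xi$, and hence
\begin{equation}\label{eq:feasible}
M\nu[\tau,T)=\beta[\tau,T)+O(\xi).
\end{equation}
On non-default arcs, $(x_k-\nu_k)[\tau,T)=O(\xi)$ by \eqref{eq:match} and \eqref{eq:Rbound}. Comparing the state rows of \eqref{eq:feasible} with \eqref{eq:out} and \eqref{eq:window}, from lifetime $L$ downward, extends this to all arcs.

Every slack variable $k$ satisfies $\nu_k[\tau,T)\ge-K\xi$. This is trivial if $k\notin S^\circ$, and otherwise it is \eqref{eq:drift} with $s'=\tau$ and $s=T$. The remaining rows of \eqref{eq:feasible} therefore give
\begin{align*}
x_{ij}[\tau,T)&\le C_{ij}(T-\tau)+K\xi,\\
x_{\to d}[\tau,T)&\ge\gamma A[\tau,T)-K\xi .
\end{align*}
Part (c) now follows from \eqref{eq:xi}.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
For bounded i.i.d.\ arrivals and every $(\lambda,\gamma)\in\Lambda$, the proposed policy is admissible and has long-run cost exactly $h^\star$. For $T\ge2$ and $0<\varepsilon\le1$,
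\[
\Gap(T)\le K\min\{\psi(T),\Phi\},\qquad t_\varepsilon\le K\Phi/\varepsilon .
\]
Moreover, $x[0,T)/T\to x^\circ$ almost surely.
\end{corollary}

\begin{IEEEproof}
Cost, loads and deliveries are linear in the flows, and $x^\circ$ is feasible and optimal. So Proposition~\ref{prop:main}(b) gives every claim but the last. The last follows from part (a) along $T=2^m$, by Markov's inequality and the Borel--Cantelli lemma.
\end{IEEEproof}

Thus no tradeoff between long-run cost and convergence time is needed. Apart from the network, the only quantity in the bound $K\Phi$ is $\Delta$, which determines how long it takes to tell the smallest positive flow or slack from zero.

\begin{remark}
With several commodities, each has its own states and its own row \eqref{eq:lp3}, while the rows \eqref{eq:lp2} are shared. The matrix $M$ is still local, $b(\cdot)$ is still affine, and every arc still lowers the lifetime. The policy and the proofs apply unchanged.
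\end{remark}

\section{Limits on Performance}

A bounded gap is the best possible in general. If $\gamma=1$, the packets born in slot $T-1$ cannot be delivered before slot $T$, so every policy has $\Gap(T)\ge\|\lambda\|_1$. We now show that the dependence on $T$ and $\Delta$ in Corollary~\ref{cor:main} is also sharp for the tuned policy.

\subsection{A Three-Node Network}

Take nodes $1,2,d$, with $L=2$ and $\gamma=1/2$. Link $(1,d)$ has capacity $1/4$ and cost $0$. Links $(1,2)$ and $(2,d)$ have capacity $1$, and costs $1$ and $0$, respectively. Packets arrive only at node $1$, with lifetime $2$, as a Bernoulli process of rate $1/2+\delta$, where $0\le\delta\le1/4$. We use the subscript $\delta$ for this arrival law.

Sending every packet through node $2$ satisfies the capacity and reliability constraints strictly. An optimal solution fills the direct link and sends rate $\delta/2$ through node $2$, so $h^\star=\delta/2$.

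Here $\Delta=\Theta(\delta)$ as $\delta\downarrow0$. Indeed, the flow on $(1,2)$ gives $\Delta\le\delta/2$. Conversely, the proof of Lemma~\ref{lem:lp}(b) shows that $y^\circ$ is affine in $\delta$ on some interval $[0,\delta_0]$. Each entry is nonnegative, so it is either identically zero or at least a positive multiple of $\delta$ for small $\delta$.

\subsection{The Price of a Bounded Gap}

The next proof is a two-point argument of the kind used for superefficient estimators by Brown and Low \cite{BL}.

\begin{proposition}\label{prop:lower}
On this network, consider any policy that does not know $\delta$. It may be centralized and randomized. Suppose that $\Gap_0(T)=O(T^\alpha)$ as $T\to\infty$, for some $0\le\alpha<1/2$. Put $\omega=(1/2-\alpha)/2$ and $\delta_T=(\omega/8)\sqrt{(\ln T)/T}$. Then, for all large $T$,
\[
\Gap_{\delta_T}(T)\ge\frac{\omega}{64}\sqrt{T\ln T}=\Theta\Big(\frac{\ln(1/\delta_T)}{\delta_T}\Big).
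\]
\end{proposition}

\begin{IEEEproof}
Write $\delta=\delta_T$ and $N=x_{12}[0,T)$, so that $0\le N\le T$. The total cost equals $N$, and $h^\star=0$ at rate $1/2$. Hence $\E_0N\le\Gap_0(T)$.

Let $\ell$ be the likelihood ratio of the arrivals in $[0,T)$ under $\Prb_\delta$ with respect to $\Prb_0$. For large $T$, $\ln\ell$ is a sum of $T$ independent terms, each with range $\ln\frac{1+2\delta}{1-2\delta}\le5\delta$. Its mean under $\Prb_\delta$ is at most $4\delta^2T\le(\omega/2)\ln T$. By Hoeffding's inequality,
\[
\Prb_\delta(\ell>T^\omega)\le\exp\Big(-\frac{\omega^2\ln^2T}{50\,\delta^2T}\Big)\le\frac1T .
\]
Changing measure on the event $\{\ell\le T^\omega\}$ gives
\[
\E_\delta N\le T^\omega\E_0N+1=o(\sqrt T).
\]
Every delivered packet crosses $(1,d)$ or $(1,2)$. Therefore
\[
\Big(\frac14+\frac\delta2\Big)T-\Gap_\delta(T)\le\frac T4+\Gap_\delta(T)+\E_\delta N.
\]
For large $T$, this gives $\Gap_\delta(T)\ge\delta T/8$.
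\end{IEEEproof}

Taking $\alpha=0$, we see that a policy whose gap is bounded at every point cannot replace $\sqrt{T\log T}$, or $\Delta^{-1}\log(2/\Delta)$, by a term of smaller order.

\begin{remark}
Regularity cannot be dropped from Proposition~\ref{prop:main}(c). At $\delta=0$, the cost $N$, the realized overload of $(1,d)$ and the realized delivery deficit add up to at least $(A[0,T)/2-T/4)^+$ on every sample path. The mean of this quantity is $\Theta(\sqrt T)$. At this point, therefore, a bounded gap is possible only because the constraints of \cite{Cai} are imposed on expectations.
\end{remark}

\section{Conclusion}

We studied least-cost routing with strict deadlines, for bounded i.i.d.\ arrivals and constraints on expected time averages. A distributed policy that learns the support of an optimal solution and then runs linear virtual queues on it has a bounded gap at every point of the capacity region. With a tuned threshold, the orders of its uniform and instance-dependent bounds are both optimal among policies with this property. The results do not cover per-slot link capacities or time-varying rates, and the best dependence of the constants on the network size remains open.

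\end{document}
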